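# Hölder Stability of the Exact Jacobian SDP Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_{min}$ be the minimum of a polynomial $f$ on the set
$$S=\{x\in\mathbb R^n:\ h_1(x)=\cdots=h_{m_1}(x)=0,\ g_1(x)\ge0,\dots,g_{m_2}(x)\ge0\}.$$
When the constraints are nonsingular and $f_{min}$ is achieved, Nie's Jacobian semidefinite programming (SDP) relaxation is exact, because $f-f_{min}+\epsilon$ has certificates of degree independent of $\epsilon>0$. Their coefficients can be unbounded as $\epsilon\to0$. We ask how fast they must grow. First we prove that, at all large relaxation orders, size $O(\epsilon^{-n})$ is enough, whatever the degrees of $f,h_i,g_j$ are. Hence violating the SDP constraints by $\delta$ changes the optimal value by only $O(\delta^{1/(n+1)})$. Then, for every rational $\beta$ with $0<\beta<n/2-1$, we construct a problem whose smallest certificates grow exactly like $\epsilon^{-\beta}$ at all large orders. So the worst exponent is linear in the number of variables. We also treat several related relaxations and give examples.

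## 1 Introduction

We study the polynomial optimization problem
$$\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad h_1(x)=\cdots=h_{m_1}(x)=0,\quad g_1(x)\ge0,\dots,g_{m_2}(x)\ge0,\tag{1.1}$$
with $f$ nonconstant. Its feasible set is denoted by $S$ and its minimum by $f_{min}$.

Lasserre's hierarchy [16] bounds $f_{min}$ from below by sum of squares (SOS) programs, and it need not converge in finitely many steps. Nie, Demmel and Sturmfels [24] strengthened it, in the unconstrained case, by the equations $\nabla f=0$. Demmel, Nie and Powers [6] used the Karush–Kuhn–Tucker (KKT) equations for constrained problems. Nie [20] replaced the KKT equations by sums of Jacobian minors and proved finite convergence for every nonsingular problem with a minimizer. See [1] for extensions.

The main step of [20] is to represent $f-f_{min}+\epsilon$ with degrees independent of $\epsilon>0$. One can take $\epsilon=0$ under extra hypotheses, such as radicality of the ideal or a boundary Hessian condition [6, 19, 24]. In general one cannot. Scheiderer's example
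$$x_1^8+x_2^8+x_3^8+x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$$
is nonnegative but is not SOS modulo its gradient ideal. The certificates given for it in [24] have coefficients of order $1/\epsilon$. This raises a question:

> *How fast must the certificates of the Jacobian relaxation grow as $\epsilon\to0$?*

The answer decides how much of the exactness survives when the SDP is solved only approximately. Such errors can be serious in moment relaxations [14, 29].

The question does not seem to have been studied. The proofs in [20, 21] give size $\epsilon^{-O(k)}$, where $k$ is an exponent in the complex or real Nullstellensatz. For equations of degree $d$, such exponents can be as large as $d^n$ (see [15]). Sturm's error bound [27] has a Hölder exponent that decays exponentially with the singularity degree of the SDP. Exponentially bad exponents do occur in other exact relaxations (Example 5.2). The works [8, 10, 25] concern the bit size or the existence of optimal certificates, rather than this rate.

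**Contributions.** We determine the worst growth rate up to a factor of about two in the exponent. At every order where the SOS relaxation is exact, there is a rational $\beta\ge0$ such that the smallest certificates grow like $\epsilon^{-\beta}$. A constraint violation $\delta$ then causes a worst case error of order $\delta^{1/(1+\beta)}$. We prove the following for large orders.

- We always have $\beta\le n$. This bound does not involve the degrees or the number of inequalities. The set $S$ may be unbounded, and there may be infinitely many critical points.
- Every rational number in $(0,n/2-1)$ occurs as $\beta$, already without constraints. Raising the order does not improve these examples.
- Adding the second order condition $\nabla^2f\succeq0$ does not remove the linear growth in $n$.

The upper bound rests on the Briançon–Skoda theorem. The examples are built from a complete intersection whose Eisenbud–Levine form is definite in the middle degree.

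Section 2 states the main results, and Section 3 proves them. Section 4 treats other relaxations, Section 5 gives examples, and Section 6 discusses what remains open. The published theorems that we use are collected in the appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathfrak m=\langle x_1,\dots,x_n\rangle\subset\mathbb R[x]$. The complex zero set of an ideal $I$ is $V(I)$. For a polynomial $p$, the symbols $\|p\|_1$ and $\|p\|_2$ denote norms of its coefficient vector, while $|x|^2=x_1^2+\cdots+x_n^2$. For $\nu\in\{0,1\}^{m_2}$, let $g_\nu=\prod_jg_j^{\nu_j}$. Two functions satisfy $\asymp$ if their ratio stays between two positive constants as the argument tends to $0^+$. The letters $c,C$ denote positive constants that may depend on the problem, but not on $\epsilon$ or $\delta$.

## 2 The growth exponent of the Jacobian SDP relaxation

### 2.1 The relaxation and its certificates

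For an $n\times m$ matrix $X$ with $m\le n$, group the maximal minors according to the sum of their row indices. Adding the minors in each group gives polynomials $\eta_i(X)$. By [5, Lemma 5.9], their common complex zeros are exactly the matrices of rank less than $m$.

For $J\subset[m_2]$ with $m_1+|J|\le n-1$, Nie [20] defines
$$X^J=[\nabla f\ \ \nabla h_1\ \cdots\ \nabla h_{m_1}\ \ \nabla g_j\ (j\in J)],\qquad \varphi^J_i=\eta_i(X^J)\prod_{j\notin J}g_j .$$
List the nonzero polynomials among the $h_i$ and $\varphi_i^J$ as $\phi_1,\dots,\phi_r$, and let $I$ be the ideal they generate. Without constraints, $I=\langle\nabla f\rangle$.

A *certificate of order $N$* for a polynomial $p$ is an identity
$$p=\sum_{i}q_i\phi_i+\sum_\nu g_\nu\sum_l s_{\nu,l}^2,\qquad \deg(q_i\phi_i),\ \deg(g_\nu s_{\nu,l}^2)\le2N .$$
Its *size* is $\sum_i\|q_i\|_1+\sum_{\nu,l}\|s_{\nu,l}\|_2^2$. The second sum is the total trace of the Gram matrices. The SOS form of the Jacobian relaxation is
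$$\sup\ \gamma\quad\text{s.t.}\quad f-\gamma\ \text{ has a certificate of order }N.\tag{2.1}$$
Let $\rho_N(\epsilon)$ be the least size of a certificate of order $N$ for $f-f_{min}+\epsilon$. We set $\rho_N(\epsilon)=\infty$ if there is none.

Call a linear functional $L$ on $\mathbb R[x]_{\le2N}$ *$\delta$-feasible* if
$$L(1)=1,\qquad |L(q\phi_i)|\le\delta\|q\|_1,\qquad L(g_\nu s^2)\ge-\delta\|s\|_2^2$$
whenever the arguments have degree at most $2N$. Thus each linear equation is violated by at most $\delta$, and the moment and localizing matrices have eigenvalues at least $-\delta$. Minimizing $L(f)$ with $\delta=0$ is the moment relaxation dual to (2.1). Define
$$\mathrm{err}_N(\delta)=f_{min}-\inf\{L(f):\ L\text{ is }\delta\text{-feasible}\}.$$

**Assumption 2.1.** The minimum $f_{min}$ is achieved. At every point of $S$, the gradients of the $h_i$ and of the active $g_j$ are linearly independent.

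The second condition follows from Assumption 2.2 of [20]. It makes every minimizer $u$ a KKT point, and so $u\in V(I)$. Indeed, if $J$ contains all indices active at $u$, then $X^J(u)$ is rank deficient. Otherwise $\prod_{j\notin J}g_j(u)=0$.

### 2.2 The main results

**Proposition 2.2.** *Suppose Assumption 2.1 holds and $\rho_N(\epsilon)<\infty$ for all $\epsilon>0$. Then there is a rational $\beta_N\ge0$ with*
$$\rho_N(\epsilon)\asymp\epsilon^{-\beta_N},\qquad \mathrm{err}_N(\delta)\asymp\delta^{1/(1+\beta_N)}.$$
*Moreover, $\beta_N=0$ if and only if the supremum in (2.1) is achieved.*

We call $\beta_N$ the *growth exponent*. It is nonincreasing in $N$.

**Theorem 2.3.** *Suppose Assumption 2.1 holds. Let $\kappa$ be the smallest positive even integer with $\kappa\ge n-m_1$. Then there exist $N^*$ and $C$ such that*
$$\rho_N(\epsilon)\le C\epsilon^{1-\kappa},\qquad \mathrm{err}_N(\delta)\le C\delta^{1/\kappa}$$
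*for all $N\ge N^*$ and all $\epsilon,\delta\in(0,1]$. In particular, $\beta_N\le\kappa-1\le n$.*

**Theorem 2.4.** *Let $n\ge3$, and let $\beta$ be rational with $0<\beta<n/2-1$. There is $f\in\mathbb Q[x]$ with finitely many complex critical points, with $f(0)=0$ and $f>0$ on $\mathbb R^n\setminus\{0\}$, such that the following hold.*

*(a) Let $m_1=0$, and take any inequality constraints with all $g_j(0)>0$. Then there are $c,\epsilon_0>0$ such that $\rho_N(\epsilon)\ge c\,\epsilon^{-\beta}$ for every $N$ and every $\epsilon\in(0,\epsilon_0]$.*

*(b) Without constraints, $\beta_N=\beta$ for all large $N$.*

The two theorems give the following at once.

**Corollary 2.5.** *Let $b(n)$ be the supremum of $\lim_N\beta_N$ over all problems in $n\ge3$ variables that satisfy Assumption 2.1. Then*
$$n/2-1\le b(n)\le n.$$
*The same bounds hold if we allow only unconstrained problems, or only problems on the unit ball.*

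## 3 Proof of the upper and lower bounds

### 3.1 The upper bound

The first lemma says that the sums $\eta_i$ control the size of each minor.

**Lemma 3.1.** *There is $C=C(n,m)$ such that every maximal minor of every $X\in\mathbb C^{n\times m}$ has absolute value at most $C\max_i|\eta_i(X)|$.*

*Proof.* We may assume that $X$ has rank $m$. Write $X=UR$, where $U$ has orthonormal columns and $R$ is square. Passing from $U$ to $X$ multiplies all maximal minors, and hence all $\eta_i$, by $\det R$. The matrices $U$ form a compact set, on which $\max_i|\eta_i|$ does not vanish. ∎

The next lemma is classical when there are no constraints [4]. The arc argument in its proof is also classical (see [11, Chapter 7]).

**Lemma 3.2.** *Suppose Assumption 2.1 holds. For every $u\in S$ there is $b\in\mathbb R[x]$ with $b(u)\ne0$ and $b\cdot(f-f(u))^\kappa\in I$.*

*Proof.* Let $\mathcal O$ be the ring of holomorphic germs at $u\in\mathbb C^n$. It is faithfully flat over the localization of $\mathbb R[x]$ at $u$. So it suffices to prove $(f-f(u))^\kappa\in I\mathcal O$.

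Put $\ell=n-m_1$, and number the active inequalities as $g_1,\dots,g_s$. By Assumption 2.1 there are holomorphic coordinates
$$h_1,\dots,h_{m_1},\ \zeta_1,\dots,\zeta_\ell$$
centered at $u$, with $\zeta_j=g_j$ for $j\le s$. If $\ell=0$, the $h_i$ generate the maximal ideal of $\mathcal O$ and we are done.

Let $\ell\ge1$. Fix $j\in[\ell]$ and put $J=[s]\setminus\{j\}$, so that $m_1+|J|\le n-1$. By Cramer's rule,
$$\frac{\partial f}{\partial\zeta_j}=\pm\frac{\det[\nabla f\ \ \nabla h\ \ \nabla\zeta_i\ (i\ne j)]}{\det[\nabla h\ \ \nabla\zeta]} .$$
The matrix in the numerator contains the columns of $X^J$. Laplace expansion along them writes $\partial f/\partial\zeta_j$ as an $\mathcal O$-linear combination of the maximal minors of $X^J$. The product $\prod_{i\notin J}g_i$ is $\zeta_j$ times a unit if $j\le s$, and is a unit if $j>s$. In both cases Lemma 3.1 gives, near $u$,
$$\Big|\zeta_j\frac{\partial f}{\partial\zeta_j}\Big|\le C\max_i|\varphi_i^J|.\tag{3.1}$$

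Let $F(\zeta)$ be the restriction of $f-f(u)$ to the manifold $h=0$. For a holomorphic arc $\gamma(t)$ in $\mathbb C^\ell$ with $\gamma(0)=0$,
$$t\,(F\circ\gamma)'=\sum_{j:\ \gamma_j\not\equiv0}\frac{t\gamma_j'}{\gamma_j}\cdot\Big(\zeta_j\frac{\partial F}{\partial\zeta_j}\Big)\circ\gamma .$$
Each $t\gamma_j'/\gamma_j$ is holomorphic. Since $F(0)=0$, the left side has the same order as $F\circ\gamma$. Hence $|F|\le C\max_j|\zeta_j\,\partial F/\partial\zeta_j|$ by Theorem A.2(i).

Together with (3.1), this gives $|F|\le C\max_i|\phi_i|$ on $h=0$. By Theorem A.2(ii), $F^\ell$ lies in the ideal generated by the restrictions of the $\phi_i$. Since every $h_i$ is in $I$ and $\kappa\ge\ell$, the lemma follows. ∎

**Lemma 3.3.** *Suppose Assumption 2.1 holds and $f_{min}=0$. There is $\pi\in\mathbb R[t]$, with $\pi(t)\ge1$ for $t\le0$, such that $-(f\pi(f))^\kappa$ has a certificate of some order.*

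*Proof.* By Lemma 3.2, $f$ is locally constant on $Z=S\cap V(I)$. This set is semialgebraic, so it has finitely many connected components. Thus $f$ takes finitely many values on $Z$, all nonnegative. Let $v_1,\dots,v_s$ be the positive ones, and put
$$\pi(t)=\prod_i(1-t/v_i),\qquad\Theta=(f\pi(f))^\kappa,\qquad\mathfrak b=\{b\in\mathbb R[x]:\ b\,\Theta\in I\}.$$

For $u\in Z$, the polynomial $(f-f(u))^\kappa$ divides $\Theta$, so $u\notin V(\mathfrak b)$ by Lemma 3.2. Since $I\subset\mathfrak b$, the ideal $\mathfrak b$ has no real zero at which all $g_j\ge0$. By Theorem A.1, $1+p\in\mathfrak b$ for some $p=\sum_\nu\sigma_\nu g_\nu$ with every $\sigma_\nu$ SOS. As $\Theta$ is a square,
$$-\Theta=-(1+p)\Theta+\sum_\nu(\sigma_\nu\Theta)g_\nu$$
gives a certificate. ∎

*Proof of Theorem 2.3.* Assume $f_{min}=0$. Adapting a device of Nie [21, Lemma 2.1], let
$$\psi_\epsilon(t)=\epsilon+t+\epsilon^{1-\kappa}(t\pi(t))^\kappa .$$
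This is clearly nonnegative for $t\ge-\epsilon$. For $t<-\epsilon$, its last term is at least $\epsilon^{1-\kappa}|t|^\kappa\ge|t|$. So $\psi_\epsilon\ge0$ on $\mathbb R$, and $\psi_\epsilon=\sum_ls_l^2$ with degrees bounded independently of $\epsilon$. By equivalence of norms,
$$\sum_l\|s_l(f)\|_2^2\le C\int_0^1\psi_\epsilon(t)\,dt\le C'\epsilon^{1-\kappa}.$$

Lemma 3.3 and the identity
$$f+\epsilon=\psi_\epsilon(f)+\epsilon^{1-\kappa}(-\Theta)$$
now give certificates of a fixed order $N^*$ and of size at most $C\epsilon^{1-\kappa}$. Applying a $\delta$-feasible $L$ to such a certificate gives $L(f)\ge-\epsilon-C\delta\epsilon^{1-\kappa}$. Take $\epsilon=\delta^{1/\kappa}$. ∎

*Proof of Proposition 2.2.* The function $\rho_N$ is semialgebraic. It is bounded below by a positive constant, because $f$ is nonconstant. Its Puiseux expansion gives $\rho_N(\epsilon)\asymp\epsilon^{-\beta_N}$ with $\beta_N\ge0$ rational.

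If $\beta_N=0$, the multipliers and Gram matrices of the smallest certificates stay bounded, and a limit point is a certificate for $f-f_{min}$. Conversely, adding $\epsilon$ to a certificate for $f-f_{min}$ shows that $\rho_N$ is bounded near $0$.

For $\delta>0$, minimizing $L(f)$ over the $\delta$-feasible $L$ is an SDP. Evaluation at a minimizer of (1.1) is strictly feasible for it, so there is no duality gap. The dual maximizes $\gamma-\delta\cdot(\text{size})$ over the certificates for $f-\gamma$. Therefore
$$\mathrm{err}_N(\delta)=\inf_{\epsilon\ge0}\big(\epsilon+\delta\rho_N(\epsilon)\big).$$
Put $\epsilon_1=\delta^{1/(1+\beta_N)}$. The choice $\epsilon=\epsilon_1$ gives $\mathrm{err}_N(\delta)\le C\epsilon_1$. For $\epsilon\ge\epsilon_1$ the first term is at least $\epsilon_1$, and for $\epsilon<\epsilon_1$ the second is at least $c\epsilon_1$. ∎

### 3.2 The construction

Fix integers $0\le e_1\le\cdots\le e_n$ and $a$. Put
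$$D_i=2e_i+1,\qquad k=1+\sum_ie_i,\qquad\text{and assume}\quad D_n<a<k.\tag{3.2}$$
We will construct a polynomial with growth exponent $k/a-1$. Write $z=x_n$, and define
$$y_i=x_i\ \ (i<n),\qquad y_n=\tfrac12z+z^2-x_1-\cdots-x_{n-1},\qquad\xi_i=y_i/z,$$
$$p_i(t)=\prod_{j=-e_i}^{e_i}(t-j),\qquad P_i=z^{D_i}p_i(\xi_i)\in\mathbb Q[x].$$
Note that
$$\xi_1+\cdots+\xi_n=\tfrac12+z.\tag{3.3}$$

Let $P_i^0$ be the lowest degree form of $P_i$. It equals $P_i$ for $i<n$, and $P_n^0$ is obtained by deleting the term $z^2$ from $y_n$. These forms have no common complex zero except $0$. Indeed, $z=0$ forces $x=0$, while $z\ne0$ would give $n$ integers with sum $1/2$. Define
$$Q=\mathbb R[x]/\langle P_1^0,\dots,P_n^0\rangle,\qquad B=\mathbb R[x]_{\mathfrak m}/\langle P_1,\dots,P_n\rangle .$$
By Theorem A.3, $Q=Q_0\oplus\cdots\oplus Q_{2k-2}$ is the associated graded ring of $B$, and $\mathfrak m^{2k-1}B=0$.

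The system $P^0=0$ is a homogeneous version of Grigoriev's knapsack system [9]. Similar grids occur in Khovanskii's vector fields of extremal index [13], and Blekherman [2] related definite forms on such algebras to sums of squares. The next lemma belongs to this circle of ideas. We prove it in the form we need.

**Lemma 3.4.** *(i) $z^{2k-2}\ne0$ in $Q$.*

*(ii) If $j\le k-1$ and $q_1,\dots,q_s\in Q_j$ satisfy $\sum_lq_l^2=0$, then every $q_l=0$.*

*Proof.* (i) Put $T=2k-2$. Suppose $z^T=\sum_ib_iP_i^0$ with forms $b_i$ of degree $T-D_i$. Set $z=1$ and $x_i=t_i$ for $i<n$. Then $1-\sum_ib_i\,p_i(t_i)$ is a polynomial of degree at most $T$ in $t_1,\dots,t_n$ that vanishes on the hyperplane $\sum_it_i=1/2$. So it equals $(\sum_it_i-\frac12)\,b$ with $\deg b<T$.

On the grid $\prod_i\{-e_i,\dots,e_i\}$ we get $b=1/(\sum_it_i-\frac12)$. Apply the forward difference operator $\Delta_1^{2e_1}\cdots\Delta_n^{2e_n}$, of total order $T$, at the point $(-e_1,\dots,-e_n)$. The left side gives $0$. The right side gives $(-1)^TT!/(t(t+1)\cdots(t+T))$ for some $t\in\frac12+\mathbb Z$. This is a contradiction.

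(ii) We compute the degree of the map $P^0:\mathbb R^n\to\mathbb R^n$. Let $\Gamma=\prod_{i<n}\{-e_i,\dots,e_i\}$. For $t\in\Gamma$, let $\sigma=\sum_{i<n}t_i$. The preimages of $(0,\dots,0,1)$ are given by
$$x_i=zt_i\ \ (i<n),\qquad z^{D_n}p_n(\tfrac12-\sigma)=1 .$$
Since $D_n$ is odd, there is exactly one for each $t\in\Gamma$. In the coordinates $(x_1/z,\dots,x_{n-1}/z,z)$ the Jacobian matrix there is triangular. Returning to the coordinates $x$, we find the Jacobian determinant
$$D_n\,z^{T}\,p_n(\tfrac12-\sigma)\prod_{i<n}p_i'(t_i)\ne0 .$$

The sign of $p_i'(t_i)$ is $(-1)^{e_i-t_i}$. The sign of $p_n(\frac12-\sigma)$ is found by counting the roots larger than $\frac12-\sigma$. So, up to a sign independent of $t$, the sign of the determinant is
$$(-1)^\sigma\ \text{ if }\sigma<-e_n,\qquad(-1)^{e_n}\ \text{ if }|\sigma|\le e_n,\qquad-(-1)^\sigma\ \text{ if }\sigma>e_n .$$
The first and third groups cancel under $t\mapsto-t$. Thus the degree has absolute value $\#\{t\in\Gamma:|\sigma|\le e_n\}$. This is the number of points of $\prod_{i\le n}\{-e_i,\dots,e_i\}$ with coordinate sum zero. By Theorem A.3(i), it equals $\dim Q_{k-1}$.

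Let $\lambda$ be the functional of Theorem A.3(ii). The form $\lambda(pq)$ pairs $Q_j$ with $Q_{T-j}$, so its signature equals its signature on $Q_{k-1}$. It is therefore definite on $Q_{k-1}$.

Now let $\sum_lq_l^2=0$ with $q_l\in Q_j$. For every $v\in Q_{k-1-j}$ we have $\sum_l\lambda((q_lv)^2)=0$, so $q_lv=0$. Hence $q_lQ_{T-j}=0$, and nondegeneracy gives $q_l=0$. ∎

Next we build a nonnegative polynomial whose gradient is zero in $B$, but whose value in $B$ is $-z^{2a}$. Let $r_i$ be the polynomial of degree less than $D_i$ with $r_i(j)=1/p_i'(j)$ at each root $j$ of $p_i$. Define the polynomials
$$R_i=z^{D_i-1}r_i(\xi_i),\qquad w=-z^{2a}+2a\sum_iz^{2a-2D_i}P_iR_i,$$
$$f_0=\sum_iP_i^2+w,\qquad f=f_0+\Lambda\sum_ix_i^{2M}.\tag{3.4}$$
Here $M$ is an integer with $M>k$ and $2M>\deg f_0$, and $\Lambda$ is a large integer.

**Lemma 3.5.** *(i) In $B$ we have $f=f_0=-z^{2a}$ and $\nabla f=\nabla f_0=0$.*

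*(ii) There are polynomials $\tilde P_i\in P_i^0+\mathfrak m^{D_n+1}$ with $f\equiv f_0\equiv\sum_i\tilde P_i^2\pmod{\mathfrak m^{2a}}$.*

*(iii) $f_0>0$ on a punctured neighborhood of $0$. For large $\Lambda$, $f>0$ on $\mathbb R^n\setminus\{0\}$, and $f$ has finitely many complex critical points.*

*Proof.* (i) Let $\chi_i=p_ir_i$, so that $w=-z^{2a}+2az^{2a-1}\sum_i\chi_i(\xi_i)$. The derivative $\chi_i'$ equals $1$ at the roots of $p_i$. Hence $\chi_i'=1+p_iu_i$ with $\deg u_i\le D_i-2$, where $u_i=0$ if $D_i=1$. Put
$$U_i=z^{D_i-2}u_i(\xi_i)\in\mathbb R[x],\qquad\vartheta_i=z^2\,\mathrm d\xi_i=z\,\mathrm dy_i-y_i\,\mathrm dz .$$
By (3.3), $\sum_i\mathrm d\xi_i=\mathrm dz$. So the term $-2az^{2a-1}\mathrm dz$ cancels in $\mathrm dw$, and what remains is
$$\mathrm dw=\sum_iP_i\,\omega_i,\qquad\omega_i=2a\,z^{2a-2D_i-1}\big(U_i\vartheta_i+(2a-1)R_i\,\mathrm dz\big).\tag{3.5}$$
The forms $\omega_i$ have polynomial coefficients, because $a>D_i$. This proves (i) for $f_0$. It follows for $f$, since $\mathfrak m^{2M-1}B=0$.

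(ii) Let $\tilde P_i=P_i+az^{2a-2D_i}R_i$. Then $\tilde P_i-P_i\in\mathfrak m^{2a-D_i-1}\subset\mathfrak m^a$ and $P_i-P_i^0\in\mathfrak m^{D_n+1}$. The claim follows from $M>a>D_n$ and
$$f_0=\sum_i\tilde P_i^2-z^{2a}-\sum_i(\tilde P_i-P_i)^2 .$$

(iii) For $|x|\le1$ we have $\max_i|P_i^0(x)|\ge c|x|^{D_n}$. By (ii), $f_0\ge c'|x|^{2D_n}$ near $0$. Outside this neighborhood, $|f_0|\le C\sum_ix_i^{2M}$, so any $\Lambda>C$ makes $f$ positive. Finally, the highest degree part of $\partial f/\partial x_i$ is $2M\Lambda x_i^{2M-1}$, so $\mathbb R[x]/\langle\nabla f\rangle$ is finite dimensional. ∎

### 3.3 The exact growth rate

For each $j$, choose a space $B_j$ of forms of degree $j$ that maps isomorphically onto $Q_j$. Then $B=B_0\oplus\cdots\oplus B_{2k-2}$ as a vector space. The product of elements of $B_i$ and $B_{i'}$ has no component of index below $i+i'$, and its component of index $i+i'$ is their product in $Q$. Give $B$ a Euclidean norm for which this sum is orthogonal and $\|1\|=1$.

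**Lemma 3.6.** *There are $c,\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $\epsilon-z^{2a}=\sum_{l\ge1}s_l^2$ in $B$, then $\sum_{l\geq 1}\|s_l\|^2\ge c\,\epsilon^{1-k/a}$.*

*Proof.* Put $s_0=z^a$, so that $\epsilon=\sum_{l\ge0}s_l^2$. Let $s_{l,j}$ be the component of $s_l$ in $B_j$, and let
$$\alpha_j=\Big(\sum_{l\ge0}\|s_{l,j}\|^2\Big)^{1/2}.$$
Then $\alpha_0=\sqrt\epsilon$. Also $\alpha_a\ge c_0:=\|s_{0,a}\|$, and $c_0>0$ by Lemma 3.4(i).

Let $1\le j\le k-1$. By Lemma 3.4(ii) and compactness of the positive semidefinite matrices of trace one, the $B_{2j}$-component of $\sum_ls_{l,j}^2$ has norm at least $c\alpha_j^2$. The $B_{2j}$-component of $\sum_ls_l^2$ is zero. So the Cauchy–Schwarz inequality gives
$$\alpha_j^2\le C\sum_{\substack{i+i'\le2j\\(i,i')\ne(j,j)}}\alpha_i\alpha_{i'}.\tag{3.6}$$

For $K\ge1$ and $0<t\le1$, put $\mu_i=K^{i^2}t^i\alpha_i$ and $\mu=\max_{0\le i\le2k-2}\mu_i$. Then (3.6) implies
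$$\mu_j^2\le C\mu^2\sum K^{2j^2-i^2-i'^2}\,t^{2j-i-i'},$$
with the same range of summation. A term with $i+i'=2j$ is at most $K^{-2}$. Every other term contains a positive power of $t$. We can therefore fix $K$, and then $t_0\le1$, so that
$$\mu_j^2\le\mu^2/2\qquad\text{whenever }1\le j\le k-1\text{ and }t\le t_0 .$$

Define $t$ by $c_0t^a=2\sqrt\epsilon$. Then $t\le t_0$ for small $\epsilon$, and $\mu_a\ge2\sqrt\epsilon>\mu_0$. So the maximum $\mu$ is achieved at some $j\ge k$. For this $j$ we have $\sqrt\epsilon\le K^{4k^2}t^k\alpha_j$, and hence $\alpha_j^2\ge c\,\epsilon^{1-k/a}$. The contribution of $s_0$ to $\alpha_j^2$ is bounded, and $k>a$. The lemma follows after decreasing $c$ and $\epsilon_0$. ∎

For the matching upper bound, let $A=\mathbb R[x]_{\mathfrak m}/\langle\nabla f\rangle$. Write $p\preceq q$ if $q-p$ is SOS in $A$.

**Lemma 3.7.** *There is $C_1>0$ such that $f+C_1|x|^{2a}$ and $-|x|^{2k}$ are SOS in $A$.*

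*Proof.* If $b\in A$ and $\tau>|b(0)|$, then $\tau\pm b$ are squares in $A$. The identity
$$\tau(u^2+v^2)-2buv=\tfrac12(\tau+b)(u-v)^2+\tfrac12(\tau-b)(u+v)^2$$
then shows $2buv\preceq\tau(u^2+v^2)$. Taking monomials of degree $j$ for $u$ and $v$, we obtain
$$\begin{aligned}p\in\mathfrak m^{2j}A&\ \Longrightarrow\ p\preceq C|x|^{2j}\ \text{ for some }C>0,\\ p\in\mathfrak m^{2j+1}A&\ \Longrightarrow\ p\preceq\tau|x|^{2j}\ \text{ for every }\tau>0.\end{aligned}\tag{3.7}$$
The first claim follows from (3.7) and Lemma 3.5(ii).

Let $E=\sum_ix_i\,\partial/\partial x_i$. We have $E\tilde P_i=D_i(\tilde P_i+2\theta_i)$ with $\theta_i\in\mathfrak m^{D_n+1}$. Put $\hat P_i=\tilde P_i+\theta_i$. By Lemma 3.5(ii),
$$Ef\equiv\sum_i2D_i\hat P_i^2\pmod{\mathfrak m^{2D_n+2}}.$$
Since $Ef=0$ in $A$, (3.7) gives $\hat P_i^2\preceq C|x|^{2D_n+2}$ for each $i$.

Because $Q_{2k}=0$, the form $|x|^{2k}$ lies in $\langle P_1^0,\dots,P_n^0\rangle$. Modulo $\mathfrak m^{2k+1}$, it is therefore a finite sum of terms $\hat P_iuv$, where $u$ is a form of degree $k-D_i$ and $v$ is a monomial of degree $k$. For every $\tau>0$,
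$$\hat P_iuv\ \preceq\ \tau v^2+\frac{u^2\hat P_i^2}{4\tau}\ \preceq\ \tau|x|^{2k}+\frac{C}{4\tau}u^2|x|^{2D_n+2}\ \preceq\ 2\tau|x|^{2k}.$$
The last step uses (3.7) and $u^2|x|^{2D_n+2}\in\mathfrak m^{2k+2}$. Add these relations, apply (3.7) to the remainder in $\mathfrak m^{2k+1}$, and take $\tau$ small. We get $|x|^{2k}\preceq\frac12|x|^{2k}$, which is the second claim. ∎

*Proof of Theorem 2.4.* Write $1+\beta=k/a$ with $a$ even. Since $k/a<n/2$, we may multiply $k$ and $a$ by a large common factor so that $k-1\le n(a/2-1)$. Choose $0\le e_1\le\cdots\le e_n\le a/2-1$ with sum $k-1$. Then (3.2) holds. Take $f$ from (3.4). By Lemma 3.5, it vanishes at $0$, is positive elsewhere, and has finitely many complex critical points.

(a) Every $\varphi_i^J$ lies in $\langle\nabla f\rangle$, so it is zero in $B$. Since $g_\nu(0)>0$, we have $g_\nu=\gamma_\nu^2$ for some $\gamma_\nu\in B$. A certificate of any order for $f+\epsilon$ thus gives
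$$\epsilon-z^{2a}=\sum_{\nu,l}(\gamma_\nu s_{\nu,l})^2\quad\text{in }B .$$
The image of a polynomial $s$ in $B$ depends only on its terms of degree at most $2k-2$. So $\|\gamma_\nu s\|\le C\|s\|_2$ with $C$ independent of $N$. Now apply Lemma 3.6.

(b) Choose $C_2$ so that $1-C_1t^a+C_2t^k\ge0$ for $t\ge0$. This univariate polynomial then has the form $\sigma_0+t\sigma_1$ with $\sigma_0,\sigma_1$ SOS. Hence $\Phi(x)=1-C_1|x|^{2a}+C_2|x|^{2k}$ is a sum of squares of polynomials of degree at most $k$. We have
$$f+\epsilon=\big(f+C_1|x|^{2a}\big)+\epsilon\,\Phi\big(\epsilon^{-1/(2a)}x\big)+C_2\,\epsilon^{-\beta}\big(-|x|^{2k}\big).$$
By Lemma 3.7, this writes $f+\epsilon$ in $A$ as $\sum_ls_l^2$ with $\sum_l\|s_l\|^2=O(\epsilon^{-\beta})$, for any fixed norm on $A$.

The algebra $\mathbb R[x]/I$ is a product of $A$ and other finite dimensional local algebras. In another factor with residue field $\mathbb R$, the residue of $f$ is positive, so $f$ is a square. In a factor with residue field $\mathbb C$, the element $-1$ is a square, so $f=\frac14(f+1)^2-\frac14(f-1)^2$ is SOS. Thus $f+\epsilon$ has a representation with the same bound in $\mathbb R[x]/I$.

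Lift the $s_l$ by a fixed linear section of $\mathbb R[x]\to\mathbb R[x]/I$. The polynomial $f+\epsilon-\sum_ls_l^2$ then lies in a fixed finite dimensional subspace of $I$ and has norm $O(\epsilon^{-\beta})$. Express a basis of this subspace in terms of the generators of $I$. This gives certificates of a fixed order and of size $O(\epsilon^{-\beta})$. Together with (a), we get $\beta_N=\beta$ for large $N$. ∎

## 4 Some variations

### 4.1 A version without cross products

The *archimedean condition* says that $R-|x|^2\equiv\sigma_0+\sum_j\sigma_jg_j$ modulo $\langle h_1,\dots,h_{m_1}\rangle$, for some $R>0$ and SOS polynomials $\sigma_j$. Under this condition, [20, Section 4.2] uses only $1,g_1,\dots,g_{m_2}$ in place of all $g_\nu$.

**Corollary 4.1.** *Under Assumption 2.1 and the archimedean condition, Theorem 2.3 holds for the relaxation without cross products.*

*Proof.* Cross products enter only through the polynomial $p$ in Lemma 3.3. Since every $h_i$ lies in $\mathfrak b$, the second part of Theorem A.1 lets us take $p=\sigma_0+\sum_j\sigma_jg_j$. ∎

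### 4.2 Versions with all minors or with Lagrange multipliers

One can replace the sums $\eta_i$ by all maximal minors [20, Section 4.1]. One can also use the KKT equations
$$h_i=0,\qquad\mu_jg_j=0,\qquad\nabla f=\sum_i\lambda_i\nabla h_i+\sum_j\mu_j\nabla g_j.\tag{4.1}$$
Here $\lambda,\mu$ are either new variables [6], or the polynomials in $x$ given by Lagrange multiplier expressions [23].

**Corollary 4.2.** *Theorem 2.3 and Corollary 4.1 hold for each of these systems of equations, with the same $\kappa$.*

*Proof.* Each new ideal contains every $\phi_i$. This is clear when all minors are used. Modulo (4.1), the vector $\big(\prod_{j\notin J}g_j\big)\nabla f$ is a combination of the other columns of $X^J$, so $\varphi_i^J\equiv0$. Substitute fixed expressions for the $\phi_i$ into a certificate. The order increases by a constant, and the size by at most a constant factor. ∎

### 4.3 A version with the second order condition

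For unconstrained problems one may also impose $\nabla^2f\succeq0$, as in [22]. Certificates may then contain terms $v^T(\nabla^2f)v$ with $v\in\mathbb R[x]^n$. Each such term adds $\sum_i\|v_i\|_2^2$ to the size.

**Theorem 4.3.** *For every rational $\beta$ with $0<\beta<n/4-1$, there is an unconstrained problem with a unique minimizer for which the least size of these stronger certificates is $\asymp\epsilon^{-\beta}$ at all large orders.*

*Proof.* In the proof of Theorem 2.4 we can now take $a$ divisible by $4$ and $e_n\le a/4-1$. Then $a>2D_n$. The upper bound of Theorem 2.4(b) remains valid. For the lower bound, it suffices to show that $\nabla^2f=HH^T$ for a matrix $H$ over $B$. The new terms are then sums of squares of the entries of $H^Tv$, and the proof of Theorem 2.4(a) applies.

Identify $1$-forms with their coefficient vectors. We have
$$z\,\mathrm dP_i=z^{D_i-1}p_i'(\xi_i)\,\vartheta_i+D_iP_i\,\mathrm dz,\qquad r_ip_i'=1+p_i(u_i-r_i').$$
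So $zR_i\,\mathrm dP_i=z^{2D_i-2}\vartheta_i$ in $B^n$. Also $\sum_i\vartheta_i=z^2\mathrm dz$. Hence $z^{2D_n}\vartheta_i$ and $z^{2D_n}\mathrm dz$ lie in the $B$-span of the columns of $G=[\nabla P_1\ \cdots\ \nabla P_n]$.

Since $2a-2D_i-1>2D_n$, each $\omega_i$ in (3.5) is $z$ times an element of this span. Therefore, over $B$,
$$\nabla^2f=2GG^T+\sum_i\omega_i(\nabla P_i)^T=G\,(2\,\mathrm{Id}+zY)\,G^T$$
for some matrix $Y$. Averaging with the transpose, we may take $Y$ symmetric. As $z$ is nilpotent, the binomial series gives a symmetric square root of $2\,\mathrm{Id}+zY$. ∎

## 5 Examples

First we show that large exponents do not require large degrees.

**Example 5.1.** Let $n\ge4$, and take all $e_i=1$ and $a=4$. Then $k=n+1$, $p_i=t^3-t$ and $r_i=\frac32t^2-1$. With $y_i$ and $z$ as in Section 3.2,
$$f_0=\sum_{i=1}^n(y_i^3-y_iz^2)^2+4z^2\sum_{i=1}^n(y_i^3-y_iz^2)(3y_i^2-2z^2)-z^8 .$$
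This polynomial has degree $12$. On a small ball centered at $0$, its only minimizer is $0$, by Lemma 3.5(iii). The proof of Theorem 2.4(a) uses only Lemma 3.5(i), so it applies to $f_0$. At every exact order,
$$\beta_N\ge\frac{n-3}4,\qquad\mathrm{err}_N(\delta)\ge c\,\delta^{4/(n+1)}\quad\text{for small }\delta .$$

Second, the linear bound is not a general property of exact relaxations. The next two examples use the familiar repeated squaring construction (compare [25, 27]).

**Example 5.2.** Consider
$$\min\ x_1\quad\text{s.t.}\quad x_1^2=x_2,\ \dots,\ x_{n-1}^2=x_n,\ \ x_n^2=0 .$$
The variety is a single point, so the relaxation is exact at large orders [17, 21]. For $0<t\le1$, evaluation at $(-t,t^2,t^4,\dots,t^{2^{n-1}})$ is $t^{2^n}$-feasible and has objective value $-t$. Hence $\mathrm{err}_N(\delta)\ge\delta^{1/2^n}$ for $\delta\le1$ and every $N$. So the independence condition in Assumption 2.1 cannot be dropped.

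Last, a nearly feasible moment vector can be much farther from the feasible set than its value is from $f_{min}$.

**Example 5.3.** Minimize $f=\sum_{i<n}(x_{i+1}-x_i^2)^2+x_n^2$ over $\mathbb R^n$, and let $N\ge2$. We have
$$\sum_i2^{i-1}x_i\frac{\partial f}{\partial x_i}=\sum_{i<n}2^{i+1}(x_{i+1}-x_i^2)^2+2^nx_n^2 .$$
A $0$-feasible $L$ must vanish on each of these squares. By Cauchy–Schwarz and descending induction, $L(x_n)=\cdots=L(x_1)=0$.

On the other hand, for $0<t\le1$, evaluation at $(t,t^2,\dots,t^{2^{n-1}})$ is $\delta$-feasible with $\delta=2t^{2^{n-1}}$. Its distance from the feasible set is at least $t=(\delta/2)^{1/2^{n-1}}$. So Theorem 2.3 cannot be obtained by bounding the distance to the feasible set, as is done in [27].

## 6 Some conclusions and discussions

The Jacobian relaxation is Hölder stable, with an exponent that depends only on the dimension. For a fixed problem and a large order, the optimal value has $p$ correct digits once the SDP constraints hold to $(n+1)p+O(1)$ digits. For every $\theta<n/2$ there are problems that need $\theta p-O(1)$ digits, at every order.

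We have not found the exact value of $b(n)$. The construction of Section 3.2 cannot pass $n/2-1$, because (3.2) forces $k/a<n/2$. The upper bound uses the inequality $f\ge f_{min}$ only on the critical set, so it may leave room for improvement.

The constants $C$ and $N^*$ in Theorem 2.3 depend on the problem. We do not know whether an exponent linear in $n$ holds with a constant that is uniform over bounded families of objectives. We also do not know whether it holds already at the first order where the relaxation is exact.

## Appendix A. Some tools from real algebra and singularity theory

**Theorem A.1** (Positivstellensatz [3, Theorem 4.4.2]; Putinar [26]). *Let $\mathfrak b\subset\mathbb R[x]$ be an ideal with no real zero at which all $g_j\ge0$. Then $1+\sum_\nu\sigma_\nu g_\nu\in\mathfrak b$ for some SOS polynomials $\sigma_\nu$. If some $R-|x|^2$ is congruent modulo $\mathfrak b$ to a combination of $1,g_1,\dots,g_{m_2}$ with SOS coefficients, then only these $g_\nu$ are needed.*

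**Theorem A.2.** *Let $F,F_1,\dots,F_r$ be holomorphic germs at $0\in\mathbb C^\ell$, with $\ell\ge1$.*

*(i) (Lejeune-Jalabert and Teissier [18].) An inequality $|F|\le C\max_i|F_i|$ holds near $0$ if and only if $\operatorname{ord}(F\circ\gamma)\ge\min_i\operatorname{ord}(F_i\circ\gamma)$ for every holomorphic arc $\gamma$ with $\gamma(0)=0$.*

*(ii) (Briançon and Skoda [4].) In that case, $F^\ell\in\langle F_1,\dots,F_r\rangle$.*

**Theorem A.3.** *Let $H_1,\dots,H_n\in\mathbb R[x]$ be forms of positive degrees $D_i$, with no common complex zero except $0$. Put $Q=\mathbb R[x]/\langle H_1,\dots,H_n\rangle$ and $T=\sum_i(D_i-1)$.*

*(i) The $H_i$ form a regular sequence, and $Q$ has Hilbert series $\prod_i(1+t+\cdots+t^{D_i-1})$.*

*(ii) (Eisenbud and Levine [7]; Khimshiashvili [12].) The Jacobian determinant of $H$ spans $Q_T$. Let $\lambda$ be a linear functional on $Q$ that is positive on this determinant and vanishes on $Q_j$ for $j<T$. Then the form $\lambda(pq)$ is nondegenerate, and its signature is the topological degree of $H:\mathbb R^n\to\mathbb R^n$.*

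*(iii) (See [28].) If $P_i\in H_i+\mathfrak m^{D_i+1}$, then $Q$ is the associated graded ring of $\mathbb R[x]_{\mathfrak m}/\langle P_1,\dots,P_n\rangle$.*

We also use two consequences of Hensel's lemma for a finite dimensional local $\mathbb R$-algebra. If the residue field is $\mathbb R$, every element with positive residue is a square. If the residue field is $\mathbb C$, then $-1$ is a square.

## References

1. M. Abril Bucero and B. Mourrain. Exact relaxation for polynomial optimization on semi-algebraic sets. arXiv:1307.6426.
2. G. Blekherman. Positive Gorenstein ideals. *Proc. Amer. Math. Soc.* 143 (2015).
3. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
4. J. Briançon and H. Skoda. Sur la clôture intégrale d'un idéal de germes de fonctions holomorphes en un point de $\mathbb C^n$. *C. R. Acad. Sci. Paris Sér. A* 278 (1974).
5. W. Bruns and U. Vetter. *Determinantal Rings*. Lecture Notes in Math. 1327, Springer, 1988.
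6. J. Demmel, J. Nie and V. Powers. Representations of positive polynomials on noncompact semialgebraic sets via KKT ideals. *J. Pure Appl. Algebra* 209 (2007).
7. D. Eisenbud and H. Levine. An algebraic formula for the degree of a $C^\infty$ map germ. *Ann. of Math.* 106 (1977).
8. S. Gribling, S. Polak and L. Slot. A note on the computational complexity of the moment-SOS hierarchy for polynomial optimization. arXiv:2305.14944.
9. D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity* 10 (2001).
10. S. Halaseh, V. Magron and M. Skomra. Duality attainment and strict feasibility of the generalized moment problem and its relaxations. arXiv:2604.15072.
11. C. Huneke and I. Swanson. *Integral Closure of Ideals, Rings, and Modules*. Cambridge Univ. Press, 2006.
12. G. Khimshiashvili. On the local degree of a smooth map. *Soobshch. Akad. Nauk Gruz. SSR* 85 (1977).
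13. A. Khovanskii. Index of a polynomial vector field. *Funct. Anal. Appl.* 13 (1979).
14. M. Kočvara. Failure modes of interior-point SDP solvers on moment–SOS hierarchies. arXiv:2610.17261.
15. J. Kollár. Sharp effective Nullstellensatz. *J. Amer. Math. Soc.* 1 (1988).
16. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11 (2001).
17. M. Laurent. Semidefinite representations for finite varieties. *Math. Program.* 109 (2007).
18. M. Lejeune-Jalabert and B. Teissier. Clôture intégrale des idéaux et équisingularité. *Ann. Fac. Sci. Toulouse Math.* 17 (2008).
19. M. Marshall. Representations of non-negative polynomials, degree bounds and applications to optimization. *Canad. J. Math.* 61 (2009).
20. J. Nie. An exact Jacobian SDP relaxation for polynomial optimization. *Math. Program.* 137 (2013). arXiv:1006.2418.
21. J. Nie. Polynomial optimization with real varieties. *SIAM J. Optim.* 23 (2013).
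22. J. Nie. The hierarchy of local minimums in polynomial optimization. *Math. Program.* 151 (2015).
23. J. Nie. Tight relaxations for polynomial optimization and Lagrange multiplier expressions. *Math. Program.* 178 (2019).
24. J. Nie, J. Demmel and B. Sturmfels. Minimizing polynomials via sum of squares over the gradient ideal. *Math. Program.* 106 (2006).
25. R. O'Donnell. SOS is not obviously automatizable, even approximately. *ITCS*, 2017.
26. M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42 (1993).
27. J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10 (2000).
28. P. Valabrega and G. Valla. Form rings and regular sequences. *Nagoya Math. J.* 72 (1978).
29. H. Waki, M. Nakata and M. Muramatsu. Strange behaviors of interior-point methods for solving semidefinite programming problems in polynomial optimization. *Comput. Optim. Appl.* 53 (2012).
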